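# The Limits of Distributional Information in Facility Location with Aleatory Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Facility Location Problem with Aleatory Agents of Auricchio and Zhang, a facility on a line serves $n_r$ agents who report their positions and $n_u$ agents drawn from an unknown distribution $\mu$. With $k$ quantiles of $\mu$, their truthful mechanisms have strong approximation ratio (SAR) $1+O(1/k)$. We determine how far this can be improved when the quantiles are replaced by *any* $k$ real statistics that depend continuously on $\mu$ and are fixed before the reports arrive.

Let $n=n_r+n_u$ be odd and let $R=\min\{n_u,n_r+1\}$. For all $1\le k<R$, the best SAR is $1+\Theta\big(\frac{R}{k(n+kn_u)}\big)$. If $n_r/n\to\lambda\in(0,1)$, $k\to\infty$ and $k=o(n)$, it is

$$1+\frac{1+o(1)}{k^2}\,\arcsin^2\sqrt{\min\Big\{1,\frac{\lambda}{1-\lambda}\Big\}}.$$

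Deterministic truthful mechanisms attain these values, and the lower bounds hold even for randomized, non-truthful location rules.

Two standard kinds of statistics fall short of this limit. For linear combinations of quantiles, the best SAR is $1+\Theta(k^{-3/2})$ when $\lambda\in(0,\frac12)$ is fixed and $k\le R/2$. For deterministic truthful mechanisms, no finite number of moments of differentiable functions does better than the mean alone, whose optimal SAR we compute exactly.

**Keywords.** Facility Location, Mechanism Design, Aleatory Agents, Information Lower Bounds

## 1 Introduction

Facility location on a line is the basic example of approximate mechanism design without money [PT13]. Agents report where they are, and the designer picks a location with small total distance, without giving anyone a reason to lie.

Many users of a public facility never take part in this process. Auricchio and Zhang [AZ24] model them as samples from a distribution $\mu$, and call the resulting problem the Facility Location Problem with Aleatory Agents (FLPAA). Their designer learns $k$ quantiles of $\mu$ before seeing the reports. Performance is measured by the strong approximation ratio (SAR), a worst case over both the reports and $\mu$. They show that $n_u$ quantiles suffice for optimality. When a fixed fraction of the agents report and $k$ is well below $n_u$, their mechanism loses an amount of order $1/k$, and they give a lower bound of this order for equally spaced quantiles.

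These results describe a trade-off between information and efficiency for one kind of information. A designer might instead ask for moments, a histogram, trimmed means, or statistics built for the purpose. A lower bound for quantiles says nothing about these choices. We therefore ask:

> *What is the best guarantee obtainable from $k$ numbers describing $\mu$?*

Some regularity is necessary, since the digits of one real number can encode all of $\mu$. We require only continuity.

**Our Contribution and Technique Overview.** Throughout, $n$ is odd, as in [AZ24], and

$$\lambda=\frac{n_r}{n},\qquad R=\min\{n_u,n_r+1\},\qquad s_0=\frac{R-1}{n_u},\qquad \beta=\arcsin\sqrt{s_0}.$$

We study three information settings.

1. In the *continuous information case*, any continuous statistics are allowed. Optimality needs exactly $R$ of them, and we find the order of the optimal loss for every $1\le k<R$. When $n/n_u\ll k\ll R$, the optimal loss is $(1+o(1))\beta^2/k^2$. The limiting constant increases with $\lambda$ until half of the agents report, and equals $\pi^2/4$ from then on. When $k\le n/n_u$, plain quantiles already give the optimal loss up to a constant factor.

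   The lower bound places $k+1$ boxes along the graph of a distribution function. By the Borsuk–Ulam theorem, $k$ statistics must confuse two distributions that pass around one of the boxes on opposite sides. An isoperimetric inequality shows that our chain of boxes is asymptotically the worst one, and leads to the matching mechanism.

2. In the *linear quantile information case*, each statistic is a linear combination of quantiles, such as a trimmed mean. For fixed $\lambda<\frac12$ and $k\le R/2$, the optimal loss has the intermediate order $k^{-3/2}$.

3. In the *moment information case*, the statistics are expectations of functions that share a point of differentiability. This covers power moments, Fourier coefficients and histograms with fixed bins. For deterministic truthful mechanisms, increasing $k$ does not help at all.

| Statistics | Conditions | Optimal SAR |
|---|---|---|
| Continuous | $k\ge R$ | $1$ |
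| Continuous | $1\le k<R$ | $1+\Theta\big(\frac{R}{k(n+kn_u)}\big)$ |
| Continuous | $kn_u/n\to\infty$, $R/k\to\infty$ | $1+(1+o(1))\beta^2/k^2$ |
| Linear in the quantiles | $\lambda\in(0,\frac12)$ fixed, $k\le R/2$ | $1+\Theta(k^{-3/2})$ |
| Regular moments | every $k\ge1$ | $\max_{0\le l\le n_r}\min\big\{\frac{n-l}{l},\frac{l+2n_u}{n-l}\big\}$ |

*Table 1. Optimal SAR of deterministic truthful mechanisms. The lower bounds in the three middle rows also hold for randomized, non-truthful rules.*

**Related Works.** The closest work is [AZ24], from which we take the model, the optimal mechanism for known $\mu$, and the notion of relevant quantiles. All our mechanisms are phantom medians [Mou80]. Quantile queries have also been studied for auctions [CLLL18]. Megow, Stein and Verschae [MSV26] compare moments with other linear measurements in distributionally robust search.

The exponent 2 is familiar from coresets. The 1-median cost on a line has $\varepsilon$-coresets of size $\tilde O(\varepsilon^{-1/2})$ [HHHW23], and size $\Omega(\varepsilon^{-1/2})$ is necessary [BBH+20]. That lower bound concerns weighted point sets that must reproduce the whole cost function. Ours concerns arbitrary continuous encodings that need only produce a good location, and it has the sharp constant. Randomized linear sketches for the 1-median appear in [BIP+16]. Our statistics are chosen deterministically.

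Several tools come from approximation theory. Using the Borsuk–Ulam theorem against continuous encodings follows DeVore, Howard and Micchelli [DHM89]. Equalizing local errors is standard in polygonal approximation [MV75]. Lemma 2 is a version, with boundary constraints, of the planar centro-affine isoperimetric inequality (see [Lut96]). The upper bound in Section 3.2 uses a width estimate of Gluskin [Glu74], and the lower bound there uses a standard projection argument from the theory of widths [Pin85].

## 2 Setting Statement

Let $n_r,n_u\ge1$, with $n=n_r+n_u$ odd. For a probability measure $\mu$ on $\mathbb R$, write $F_\mu$ for its cumulative distribution function (c.d.f.), and set

$$Q_\mu(u)=\min\{t:F_\mu(t)\ge u\},\qquad f_\mu(t)=\mathbb E_{X\sim\mu}|X-t|.$$

Given reports $\vec x\in\mathbb R^{n_r}$, the ex-ante social cost of a location $y$ is

$$C_\mu(y)=\sum_{i=1}^{n_r}|x_i-y|+n_uf_\mu(y).$$

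The *regret* of $y$ is $C_\mu(y)-\min C_\mu$. We drop the subscript $\mu$ when it is clear.

**Basic Assumptions.** As in [AZ24], the unknown distribution is absolutely continuous and has a finite first moment. We call such distributions *admissible*. Measures with atoms appear only as auxiliary objects. To compare them with admissible ones we use $\sup_t|f_\mu(t)-f_\nu(t)|\le W(\mu,\nu)$, where $W$ is the 1-Wasserstein distance.

### 2.1 Optimal Locations and Relevant Levels

Given the reports, define the nonincreasing function

$$u(t)=\frac{n/2-\#\{i:x_i\le t\}}{n_u}.$$

The values in $(0,1)$ that it can take, over all reports, are the *relevant levels*. There are $R$ of them, $u_1<\dots<u_R$. They are spaced $1/n_u$ apart, from $u_1=\frac{1-s_0}2$ to $u_R=\frac{1+s_0}2$.

For any c.d.f. $H$, let $y_H(\vec x)=\min\{t:H(t)\ge u(t)\}$. Parts (i) and (ii) of the next lemma are essentially in [AZ24].

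**Lemma 1.** *Let $F=F_\mu$.*

1. *For each fixed $H$, the rule $\vec x\mapsto y_H(\vec x)$ is truthful.*
2. *We have $C'(t)=2n_u(F(t)-u(t))$ almost everywhere, and $y_F$ minimizes $C$.*
3. *If $y_F<t<y_H$, then $H(t)<u(t)\le F(t)$. If $y_H<t<y_F$, then $F(t)<u(t)\le H(t)$. In both cases $u(t)$ is a relevant level.*
4. *If $|C'|\le rn$ between $y$ and $z$, with $r<1$, then $C(y)\le\frac{1+r}{1-r}C(z)$.*

Complete proofs of all statements are in the Appendix.

### 2.2 Mechanisms with a Summary of the Distribution

**Definition 1.** A *$k$-summary* is a map $S$ from admissible distributions to $\mathbb R^k$. It is *continuous* if, for every compact interval $J$, its restriction to the distributions with support exactly $J$ is continuous in total variation.

This requirement is weak. It holds for quantiles, for expectations of locally bounded Borel functions, and for continuous functions of these.

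A mechanism $M$ based on $S$ maps $(\vec x,S(\mu))$ to a location. The summary is deterministic and does not depend on the reports. A deterministic mechanism is *truthful* if, for every value of the summary, no agent can bring the facility closer to its position by misreporting. We set

$$\mathrm{SAR}(M)=\sup_{\mu}\sup_{\vec x}\frac{\mathbb E\,C_\mu(M(\vec x,S(\mu)))}{\min C_\mu},$$

where the expectation matters only if the location is random. Let $\mathrm{SAR}^*_k$ be the infimum of the SAR over continuous $k$-summaries and deterministic truthful mechanisms.

Our baseline is the quantile mechanism of [AZ24], in the following form.

**Proposition 1.** *For every $k\ge1$, a deterministic truthful mechanism using $k$ quantiles has SAR at most $1+\frac{4(R-1)}{kn}$.*

## 3 The Best Mechanism for Each Kind of Information

### 3.1 Continuous Information Case

Knowing $F$ at two points confines its graph between them to a box. Linear interpolation inside a box of width $d$ and height $p$ loses a fraction of about $pd/(2f)$ of the cost. The number of boxes needed for a given loss is therefore governed by $\int\sqrt{F'/(2f)}$. The next lemma bounds this integral.

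**Lemma 2.** *Let $0<s<1$. Let $\nu$ be a probability measure with atoms of mass $\frac{1-s}2$ at $a$ and $b$, and with the remaining mass given by a piecewise continuous bounded density $\rho$ on $(a,b)$. Then*

$$\int_a^b\sqrt{\frac{\rho(t)}{2f_\nu(t)}}\,dt\le\arcsin\sqrt s.$$

**Example 1.** Let $f^*(t)=\sqrt{1-s+st^2}$. Let $\mu^*$ be the probability measure on $[-1,1]$ whose c.d.f. on $[-1,1)$ is $(1+(f^*)')/2$. It is symmetric and has atoms of mass $\frac{1-s}{2}$ at $\pm1$. On $[-1,1]$ we have $f_{\mu^*}=f^*$, since the two functions have the same derivative and both equal $1$ at $t=1$. The integrand in Lemma 2 is $\sqrt{s(1-s)}/(2(1-s+st^2))$, and equality holds. Our sharp lower bound perturbs this measure.

We now define the mechanism. Assume that $R\ge2$ and that $k$ is large. Put

$$L=\lceil\sqrt k\rceil,\qquad K=k-L-2,\qquad s=\min\{s_0,1-k^{-3}\}.$$

**Mechanism 1 (Balanced Box Mechanism).**

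1. Record $a=Q(\frac{1-s}2)$, $b=Q(\frac{1+s}2)$, the mean $m$ of $\mu$, and $D=f(m)$.
2. Cut $[a,b]$ at points $a=c_0<\dots<c_L=b$ into *cells* with equal values of $\int\frac{dt}{D+|t-m|}$. Record $F(c_1),\dots,F(c_{L-1})$. Let $d_i$ and $p_i$ be the length and the mass of cell $i$.
3. Let $\tilde\mu$ have atoms of mass $\frac{1-s}2$ at $a$ and $b$, and mass $p_i$ spread uniformly on cell $i$. Let $\tilde f_i$ be the maximum of $f_{\tilde\mu}$ on cell $i$. Set $\ell_i=\sqrt{p_id_i/(2\tilde f_i)}$ and $\Lambda=\sum_i\ell_i$.
4. For $t$ in cell $i$, define
$$\Phi(t)=\sum_{j<i}\ell_j+\frac{\ell_i}{2}\Big(\frac{t-c_{i-1}}{d_i}+\frac{F(t)-F(c_{i-1})}{p_i}\Big),$$
omitting the second summand if $p_i=0$. For $j=1,\dots,K-1$, record the smallest $t_j$ with $\Phi(t_j)=j\Lambda/K$.
5. Call the points $c_i$ and $t_j$ *nodes*. Let $H$ be $0$ on $(-\infty,a)$, be $1$ on $[b,\infty)$, and interpolate $F$ linearly between consecutive nodes on $[a,b)$. Output $y_H(\vec x)$.

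The summary has $4+(L-1)+(K-1)=k$ entries. The single number $t_j$ also reveals $F(t_j)$. Indeed, either $F$ is constant on its cell, or $\Phi(t_j)=j\Lambda/K$ is a linear equation for $F(t_j)$ with known coefficients. So the summary determines $H$.

**Theorem 1.** *Let $R\ge2$ and let $k$ exceed an absolute constant. The Balanced Box Mechanism is truthful, its summary is continuous, and its SAR is at most*

$$1+\Big(1+O\Big(\frac{\log k}{\sqrt k}\Big)\Big)\frac{\beta^2}{k^2},$$

*with an absolute implied constant.*

*Sketch of the Proof.* Apart from a negligible tail case, the output and the optimum lie between the same two consecutive nodes. By the AM–GM inequality, the corresponding box loses at most about $(\Lambda/K)^2$. Lemma 2 gives $\Lambda\le\beta$. ∎

Our main result is that no continuous summary does better.

**Theorem 2.** *Let $M$ be any mechanism based on a continuous $k$-summary, possibly randomized and not truthful.*

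1. *If $1\le k<R$, then $\displaystyle \mathrm{SAR}(M)\ge1+\frac{R}{6(k+1)(n+kn_u)}$.*
2. *If $kn_u/n\to\infty$ and $R/k\to\infty$, then $\mathrm{SAR}(M)\ge1+(1-o(1))\beta^2/k^2$.*

*Sketch of the Proof.* Take a chain of $k+1$ boxes, and let $\theta_i\in[-1,1]$ control how the mass of box $i$ is split between its two ends. Some antipodal pair $\pm\theta$ on the boundary of the cube has a common summary. In a box with $|\theta_i|=1$, suitable reports make the two distributions favour opposite ends. Equal boxes give (i), and boxes along the c.d.f. of Example 1 give (ii). ∎

**Corollary 1.** *For $k\ge1$, we have $\mathrm{SAR}^*_k=1$ if and only if $k\ge R$. For $1\le k<R$,*

$$\mathrm{SAR}_k^*=1+\Theta\Big(\frac{R}{k(n+kn_u)}\Big),$$

*with absolute constants. If $kn_u/n\to\infty$ and $R/k\to\infty$, then $\mathrm{SAR}^*_k=1+(1+o(1))\beta^2/k^2$.*

### 3.2 Linear Quantile Information Case

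A *linear quantile summary* has coordinates $\int Q_\mu\,d\omega_i$, where the $\omega_i$ are fixed finite signed measures on $(0,1)$. Here and in Section 3.3, the lower bounds use only compactly supported distributions, so it is irrelevant how a summary is defined when its integrals diverge.

**Theorem 3.** *If $n_r<n_u$, a deterministic truthful mechanism based on a linear quantile $k$-summary has SAR at most $1+O\big(\frac{R}{(n_u-n_r)k^{3/2}}\big)$.*

*Sketch of the Proof.* The regret is controlled by the error in the partial sums of the relevant quantiles. By Gluskin's estimate, $k$ linear measurements determine all these sums to normalized accuracy $O(k^{-3/2})$. ∎

**Theorem 4.** *If $1\le k\le R/2$, every mechanism based on a linear quantile $k$-summary, possibly randomized and not truthful, has SAR at least*

$$1+\frac{R}{12k\,(n_r+2\sqrt k\,n_u)}.$$

*Sketch of the Proof.* Among the step functions on $2k$ blocks of levels, the summary annihilates one that has a step of height $1$ and total variation $O(\sqrt k)$. We write it as a difference of two quantile functions. ∎

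For fixed $\lambda\in(0,\frac12)$, the losses in Theorems 3 and 4 both have order $k^{-3/2}$.

### 3.3 Moment Information Case

A *regular moment summary* is a map $S(\mu)=\int\phi\,d\mu$, where $\phi:\mathbb R\to\mathbb R^k$ is Borel, locally bounded, and differentiable at one point at least. With the convention $n/0=\infty$, set

$$\Gamma=\max_{l\in\{0,\dots,n_r\}}\min\Big\{\frac{n-l}{l},\frac{l+2n_u}{n-l}\Big\}.$$

The first fraction decreases in $l$ and the second increases. They cross at $l^*=\frac{n^2}{2(n+n_u)}$, which exceeds $n_r/2$. For fixed $\lambda$ and $n\to\infty$, we obtain $\Gamma\to\min\{3-2\lambda,\frac{2-\lambda}{1-\lambda}\}$.

**Theorem 5.** *Let $l=\min\{\lceil l^*\rceil,n_r+1\}$. The median of the reports and $2l-n_r-1$ copies of the mean of $\mu$ is a truthful mechanism with SAR at most $\Gamma$.*

**Theorem 6.** *For every $k$, every deterministic truthful mechanism based on a regular moment $k$-summary has SAR at least $\Gamma$.*

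*Sketch of the Proof.* Shrink two distributions with equal means to scale $\tau$ around a point where $\phi$ is differentiable. Their moments then differ by $o(\tau)$. Adding mass $o(\tau)$ makes the moments equal and has a vanishing effect on the ratio. ∎

**Remark 1.** Differentiability cannot be dropped. Kahane [Kah81] (see also [Tal92]) constructed maps $\phi:\mathbb R\to\mathbb R^p$ with $\|\phi(x)-\phi(y)\|^2=(1+O(1/p))|x-y|$, uniformly in $x$ and $y$. The $p+1$ moments of $\phi$ and $\|\phi\|^2$ determine $f_\mu$ within a factor $1+O(1/p)$. Using $y_{F_\nu}$ for any $\nu$ with the same moments therefore gives SAR $1+O(1/p)$.

## 4 Conclusion and Future Works

Among continuous summaries, the loss bound in Proposition 1 can be reduced by a factor of order $1+(1-\lambda)k$, and by no more, for every $1\le k<R$. When $n/n_u\ll k\ll R$, we identified the optimal constant. Neither dropping truthfulness nor randomizing the location improves it.

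Three questions remain. The first is the tight rate for linear quantile summaries when $\lambda\ge\frac12$, where extreme quantiles become relevant. The second is the sharp constant when $k$ is proportional to $R$. The third is whether choosing the summary itself at random can beat $\beta^2/k^2$.

## Appendix: Missing Proofs

### A.1 Preliminaries

**Proof of Lemma 1.** Since $H-u$ is nondecreasing and right-continuous,

$$t\ge y_H\iff H(t)\ge u(t).\tag{1}$$

(i) Among the $n_u$ quantiles of $H$ at levels $\frac{2j-1}{2n_u}$, exactly $\lfloor n_uH(t)+\frac12\rfloor$ are at most $t$. So $H(t)\ge u(t)$ holds exactly when at least $\frac{n+1}2$ of these quantiles and the reports are at most $t$. Hence $y_H$ is the median of the reports and of fixed phantoms, which is truthful [Mou80].

(ii) Differentiation gives the formula for $C'$. By (1), $C'$ is negative before $y_F$ and nonnegative after it.

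(iii) The inequalities follow from (1), and they imply $0<u(t)\le1$. Since $n$ is odd, $u(t)\ne1$.

(iv) The triangle inequality gives $n|y-z|\le C(y)+C(z)$. Hence $C(y)-C(z)\le r(C(y)+C(z))$. ∎

**Proof of Proposition 1.** Divide $[u_1,u_R]$ into $k$ equal parts and query the quantiles at their midpoints. Let $w(u)$ be the queried level nearest to $u$, with ties broken downward. Let $H$ have quantile function $Q\circ w$, so that $H(t)\ge u$ if and only if $F(t)\ge w(u)$.

For $t$ strictly between $y_H$ and $y_F$, Lemma 1(iii) shows that $u(t)$ is relevant and that $F(t)$ lies between $u(t)$ and $w(u(t))$. Thus $|C'(t)|\le2n_u\cdot\frac{s_0}{2k}=\frac{R-1}k$. Apply Lemma 1(iv) with $r=\frac{R-1}{kn}<\frac12$. ∎

The next lemma is used for Theorems 2 and 4.

**Lemma 3.** *Let $w$ be a relevant level and let $h,d>0$. Suppose that the probability measures $\nu,\nu'$ satisfy*

$$F_\nu\ge w+h\quad\text{and}\quad F_{\nu'}\le w-h\qquad\text{on }(c,c+d),$$

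*and that each of $f_\nu,f_{\nu'}$ is at most $B$ somewhere on $[c,c+d]$. Let $\mu,\mu'$ be admissible, with $S(\mu)=S(\mu')$, $W(\mu,\nu)\le\eta$ and $W(\mu',\nu')\le\eta$. Then every mechanism based on $S$, possibly randomized and not truthful, has SAR at least*

$$1+\frac{n_u(hd-2\eta)}{n_rd+n_u(B+\eta)}.$$

*Proof.* Place $n/2-n_uw\in\{0,\dots,n_r\}$ reports at $c$ and the others at $c+d$. Then $u=w$ on $(c,c+d)$. On this interval, $C_\nu'\ge2n_uh$ and $C_{\nu'}'\le-2n_uh$.

By convexity, any $y$ has regret at least $2n_uh(y-c)_+$ under $\nu$, and at least $2n_uh(c+d-y)_+$ under $\nu'$. The sum is at least $2n_uhd$. Passing to $\mu$ and $\mu'$ changes each regret by at most $2n_u\eta$.

The output of the mechanism has the same law under $\mu$ and $\mu'$. Under one of them its expected regret is therefore at least $n_u(hd-2\eta)$. Both optimal costs are at most $n_rd+n_u(B+\eta)$. ∎

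### A.2 Continuous Summaries

**Proof of Lemma 2.** Write $f=f_\nu$ and let $m$ be the mean of $\nu$. On $(a,b)$ define

$$P(t)=\frac{f'(t)}{\sqrt s},\qquad G(t)=\frac{\sqrt s\,(t-m)}{f(t)}.$$

We have $|f'|=|2F_\nu-1|\le s$, and $f(t)\ge|t-m|$ by Jensen's inequality. Hence $|P|,|G|\le\sqrt s<1$. Both functions are absolutely continuous, with

$$P'=\frac{2\rho}{\sqrt s}\ge0,\qquad G'=\frac{\sqrt s\,(1-PG)}{f}>0.$$

Since $(1-PG)^2-(1-P^2)(1-G^2)=(P-G)^2\ge0$,

$$(\arcsin P)'\,(\arcsin G)'=\frac{2\rho}{f}\cdot\frac{1-PG}{\sqrt{(1-P^2)(1-G^2)}}\ge\frac{2\rho}{f}.$$

Each of $\arcsin P$ and $\arcsin G$ increases by at most $2\arcsin\sqrt s$. The Cauchy–Schwarz inequality gives $\int_a^b\sqrt{2\rho/f}\le2\arcsin\sqrt s$, as required. ∎

**Proof of Theorem 1.** Truthfulness follows from Lemma 1(i).

**Step 1: continuity.** Let a sequence of distributions with support $J$ converge in total variation to $\mu$, also with support $J$. The c.d.f.s converge uniformly, and the limit $F$ is strictly increasing on $J$. Hence $a,b,m,D$ converge, and so do $c_i,d_i,p_i,\tilde f_i$ and $\ell_i$.

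In the limit, all $d_i$ and $p_i$ are positive. The functions $\Phi$, extended by constants outside $[a,b]$, thus converge pointwise to a function that is continuous and strictly increasing on $[a,b]$. So each $t_j$ converges.

**Step 2: the cells.** The mass on each side of $[a,b]$ is $\frac{1-s}2\ge\frac1{2k^3}$. Markov's inequality then gives $|t-m|\le2k^3D$ on $[a,b]$. Put $g(t)=D+|t-m|$. On each cell,

$$\int \frac{dt}{g(t)}\le\eta_0:=\frac{2\log(1+2k^3)}{L}.$$

So $\log g$ varies by at most $\eta_0$ on a cell. The cell containing $t$ therefore has length at most $\eta g(t)$, where $\eta=\eta_0e^{\eta_0}=O(\log k/\sqrt k)$.

For every $t$, we have $|t-m|\le f(t)$ and $D\le f(t)+|t-m|\le2f(t)$. Thus $g\le3f$.

The measure $\tilde\mu$ is obtained from $\mu$ by projecting the outside mass onto $[a,b]$ and moving the remaining mass within its cell. Projection does not increase distances to points of $[a,b]$. Hence, for $t\in[a,b]$,

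$$f_{\tilde\mu}(t)\le f(t)+\eta\,\mathbb E g(X)=f(t)+2\eta D.$$

Since $f$ is 1-Lipschitz, every $z$ in cell $i$ satisfies

$$\tilde f_i\le f(z)+\eta g(z)+2\eta D\le(1+7\eta)f(z).\tag{2}$$

Moreover, $\ell_i$ is at most the integral of $\sqrt{(p_i/d_i)/(2f_{\tilde\mu})}$ over cell $i$. Lemma 2 applied to $\tilde\mu$ gives $\Lambda\le\arcsin\sqrt s\le\beta$.

**Step 3: the boxes.** Let $c<c+d$ be consecutive nodes, lying in cell $i$, and let $p=F(c+d)-F(c)$. If $p_i>0$, the AM–GM inequality gives

$$\frac{pd}{2\tilde f_i}=\ell_i^2\cdot\frac p{p_i}\cdot\frac d{d_i}\le\big(\Phi(c+d)-\Phi(c)\big)^2\le\frac{\beta^2}{K^2}.\tag{3}$$

If $p_i=0$, then $p=0$ and the final bound is trivial.

**Step 4: the regret.** Let $y=y_H$ and $z=y_F$, and assume $y\ne z$. Let $I$ be the open interval between them.

We first show that $I$ contains no node. At a node other than $b$ we have $H=F$, so this follows from Lemma 1(iii). Suppose that $b\in I$. If $z<y$, then $1=H(b)<u(b)\le1$, which is impossible. If $y<z$, every $t\in(y,b)$ satisfies $H(t)\ge u(t)\ge u(b)>F(b)$, which is also impossible. Two cases remain.

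*Case 1: $I\subseteq(c,c+d)$ for consecutive nodes.* Write $y=c+\alpha d$.

If $z<y$, then $u>H$ on $I$. Since $u$ is nonincreasing, $u\ge H(y^-)=F(c)+\alpha p$ on $I$. Hence $|C'|\le2n_u(1-\alpha)p$ on $I$, which has length at most $\alpha d$.

If $y<z$, then similarly $u\le F(c)+\alpha p$ on $I$. Hence $|C'|\le2n_u\alpha p$ on $I$, which has length at most $(1-\alpha)d$.

In both situations the regret is at most $2n_u\alpha(1-\alpha)pd\le n_upd/2$. Since $C(z)\ge n_uf(z)$, inequalities (2) and (3) give

$$\frac{C(y)}{C(z)}\le1+(1+7\eta)\frac{\beta^2}{K^2}.$$

*Case 2: $I\subseteq(-\infty,a)$ or $I\subseteq(b,\infty)$.* By Lemma 1(iii), on $I$ we have either $0<u\le F<\frac{1-s}2$ or $\frac{1+s}2\le F<u<1$. Since $u$ takes relevant values on $I$, this forces $s<s_0$. Thus $s=1-k^{-3}$, and so $\beta\ge1$ and $|C'|\le n_uk^{-3}$ on $I$. For large $k$, Lemma 1(iv) bounds the ratio by $1+4k^{-3}\le1+\beta^2/k^2$.

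As $K=k-O(\sqrt k)$, the theorem follows. ∎

**Proof of Theorem 2.**

**Step 1: a bound for every chain of boxes.** Fix points $t_0<\dots<t_{k+1}$ and levels $0\le v_0<\dots<v_{k+1}\le1$. Put $d_i=t_i-t_{i-1}$ and $p_i=v_i-v_{i-1}$. For $\theta\in[-1,1]^{k+1}$, define

$$\nu_\theta=v_0\delta_{t_0}+(1-v_{k+1})\delta_{t_{k+1}}+\sum_{i=1}^{k+1}p_i\Big(\frac{1+\theta_i}2\delta_{t_{i-1}}+\frac{1-\theta_i}2\delta_{t_i}\Big).$$

Suppose that, for each $i$, there are a relevant level $w_i$ and a number $h_i>0$ with $[w_i-h_i,w_i+h_i]\subseteq[v_{i-1},v_i]$. Suppose also that $f_{\nu_\theta}(t_i)\le B_i$ for all $\theta$. We claim that

$$\mathrm{SAR}(M)\ge1+\min_i\frac{n_uh_id_i}{n_rd_i+n_uB_i}.\tag{4}$$

Let $J=[t_0-1,t_{k+1}+1]$ and $0<\varepsilon<1$. With $\mathcal U$ denoting a uniform distribution, set

$$\mu_\theta=(1-\varepsilon)\,\nu_\theta*\mathcal U_{[-\varepsilon,\varepsilon]}+\varepsilon\,\mathcal U_J.$$

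These distributions are admissible, have support $J$, and vary continuously with $\theta$ in total variation. Also $W(\mu_\theta,\nu_\theta)\le\varepsilon(1+|J|)$.

The boundary of $[-1,1]^{k+1}$ is homeomorphic to the $k$-sphere by an odd map. The Borsuk–Ulam theorem therefore gives a boundary point $\theta$ with $S(\mu_\theta)=S(\mu_{-\theta})$. After possibly replacing $\theta$ by $-\theta$, some $\theta_i$ equals $1$. On $(t_{i-1},t_i)$ we then have $F_{\nu_\theta}=v_i$ and $F_{\nu_{-\theta}}=v_{i-1}$. Apply Lemma 3, take the minimum over $i$, and let $\varepsilon\to0$. This proves (4).

**Step 2: proof of (i).** Let $\sigma$ be the largest odd integer not exceeding $R/(k+1)$, so that $\sigma\ge\frac R{3(k+1)}$. Take

$$t_i=i,\qquad v_i=u_1+\frac{i\sigma-1/2}{n_u}.\tag{5}$$

These levels lie in $[0,1]$. Since $\sigma$ is odd, the midpoint of each $[v_{i-1},v_i]$ is relevant. So (4) applies with $h_i=\frac\sigma{2n_u}$, $d_i=1$ and $B_i=k+1$. It gives $\mathrm{SAR}(M)\ge1+\frac{\sigma}{2(n+kn_u)}$, which proves (i).

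**Step 3: proof of (ii).** Fix $\zeta\in(0,1)$. Let $s=\min\{s_0,1-\zeta\}$, $\gamma=\arcsin\sqrt s$ and $\xi=\gamma/(k+1)$. With $\psi_i=-\gamma+2i\xi$, take

$$t_i=\frac{\tan\psi_i}{\tan\gamma},\qquad v_i=\frac{1+\sin\gamma\sin\psi_i}{2}.$$

At $t=\tan\psi/\tan\gamma$, the function of Example 1 satisfies $f^*(t)=\cos\gamma/\cos\psi$ and $(f^*)'(t)=\sin\gamma\sin\psi$. So $\mu^*$ gives mass $p_i$ to $(t_{i-1},t_i)$, and its atoms have masses $v_0$ and $1-v_{k+1}$. Consequently $W(\nu_\theta,\mu^*)\le d_{\max}:=\max_id_i$.

Let $\bar\psi_i=\psi_i-\xi$ and $f_i^*=\cos\gamma/\cos\bar\psi_i$. This is a value of $f^*$ on $[t_{i-1},t_i]$, so we may take $B_i=f_i^*+2d_{\max}$. The addition formulas give

$$p_i=\sin\gamma\cos\bar\psi_i\sin\xi,\qquad d_i=\frac{\sin2\xi}{\tan\gamma\,(\cos^2\bar\psi_i-\sin^2\xi)}.$$

Hence

$$\frac{p_id_i}{2f_i^*}\ge\sin^2\xi\cos\xi.\tag{6}$$

It remains to control the error terms. We have $\cos\gamma\ge\sqrt\zeta$, $\gamma\le\tan\gamma$ and $\sin\xi\ge\frac{\sin\gamma}{k+1}$. Therefore

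$$f_i^*\ge\sqrt\zeta,\qquad d_{\max}\le\frac{2}{\zeta(k+1)},\qquad n_up_i\ge\sqrt\zeta\,(1-\zeta)\frac{R-1}{k+1}.$$

Since $kn_u/n\to\infty$, the first two bounds give $n_rd_i+n_uB_i=(1+o(1))n_uf_i^*$.

The midpoint of $[v_{i-1},v_i]$ lies in $[u_1,u_R]$, so it is within $\frac1{2n_u}$ of a relevant level. We may thus take $h_i=\frac{p_i}2-\frac1{2n_u}$. Since $R/k\to\infty$, the third bound gives $h_i=(1-o(1))p_i/2$.

These estimates are uniform in $i$. Now (4) and (6) yield $\mathrm{SAR}(M)\ge1+(1-o(1))\gamma^2/k^2$. Finally, $\gamma/\beta\ge\frac2\pi\arcsin\sqrt{1-\zeta}$, which tends to $1$ as $\zeta\to0$. ∎

**Proof of Corollary 1.** By (1), $y_F$ depends on $\mu$ only through $Q(u_1),\dots,Q(u_R)$. So $R$ statistics give SAR $1$, and Theorem 2(i) shows that fewer do not.

Let $k<R$. Proposition 1 bounds the loss by $O(R/(kn))$. Since $\beta^2\le\frac{\pi^2}4\cdot\frac R{n_u}$, Theorem 1 bounds it by $O(R/(k^2n_u))$ for large $k$. For bounded $k$, this second bound follows from the first. The smaller of the two bounds has order $R/(k(n+kn_u))$, which matches Theorem 2(i).

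The last claim combines Theorems 1 and 2(ii). ∎

### A.3 Linear Quantile Summaries

**Proof of Theorem 3.** For $k\le3$, use Proposition 1. For larger $k$ we use the following width estimate ([Glu74]; see [Pin85, Chapter VII]).

> There is an absolute constant $A$ such that, for every $r\ge2$, some space $V\subset C[0,1]$ of dimension at most $r$ approximates every $C^2$ function $g$ with $\int_0^1|g''|\le1$ to uniform error at most $Ar^{-3/2}$.

By uniform approximation, the same bound holds for the functions $v\mapsto(w-v)_+$. Take $r=k-2$.

Write $q_j=Q_\mu(u_j)$. The summary consists of $q_1$, $q_R$, and the numbers $\sum_{j<R}g(j/R)(q_{j+1}-q_j)$ for $g$ in a basis of $V$. For each value of the summary, fix an admissible $\nu$ having that value, and output $y=y_{F_\nu}$. This is truthful by Lemma 1(i). Put $q_j'=Q_\nu(u_j)$ and $z=y_{F_\mu}$.

We have

$$\sum_{j\le i}q_j=iq_1+R\sum_{j<R}\Big(\frac iR-\frac jR\Big)_+(q_{j+1}-q_j),$$

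and likewise for $q'$. Replacing the positive part by its approximation from $V$ gives

$$\max_i\Big|\sum_{j\le i}(q_j-q'_j)\Big|\le E:=2AR\,r^{-3/2}(q_R-q_1).$$

Let $N(t)=\#\{j:q_j\le t\}$ and $N'(t)=\#\{j:q_j'\le t\}$. Then

$$\int_{-\infty}^tN=\sum_j(t-q_j)_+=\max_{0\le i\le R}\Big(it-\sum_{j\le i}q_j\Big),$$

and likewise for $N'$. So the integral of $N-N'$ over any interval is at most $2E$ in absolute value.

Let $t$ lie strictly between $y$ and $z$, and write $u(t)=u_j$. We apply Lemma 1(iii).

- If $z<y$, then $q_j\le t<q_j'\le q_R$. Hence $N'(t)\le j-1$, $N(t)<R$ and $F_\mu(t)<u_{N(t)+1}$. Thus $C'(t)\le2(N(t)-N'(t))$.
- If $y<z$, then $q_1\le q_j'\le t<q_j$. Hence $N'(t)\ge j$, $N(t)\ge1$ and $F_\mu(t)\ge u_{N(t)}$. Thus $-C'(t)\le2(N'(t)-N(t))$.

The regret is therefore at most $4E$. Since $\mu$ has mass $u_1$ on each side of $[q_1,q_R]$,

$$C(z)\ge n_uu_1(q_R-q_1)=\frac{n_u-n_r}{2}(q_R-q_1).$$

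Dividing proves the theorem. ∎

**Proof of Theorem 4.** Let $\sigma\ge\frac R{6k}$ be the largest odd integer not exceeding $\frac R{2k}$. Define $v_0,\dots,v_{2k}$ by (5).

Consider the vectors $g\in\mathbb R^{2k}$ for which $\sum_ig_i\mathbf 1_{(v_{i-1},v_i]}$ has integral zero against each of $\omega_1,\dots,\omega_k$. They form a subspace of dimension at least $k$. The orthogonal projection $\Pi$ onto it has trace at least $k$, so $\Pi_{jj}\ge\frac12$ for some $j$. The vector $g=\Pi e_j/\Pi_{jj}$ lies in the subspace and satisfies

$$g_j=1,\qquad\|g\|_2^2=1/\Pi_{jj}\le2,\qquad\|g\|_1\le2\sqrt k.$$

Let $g_i^\pm$ be the positive and negative parts of $g_i$. On $(0,1)$ define

$$Q^\pm(v)=\sum_i\big(g_i^\pm\mathbf 1_{v>v_{i-1}}+g_i^\mp\mathbf 1_{v>v_i}\big).$$

These are the quantile functions of measures $\nu^\pm$ on $[0,2\sqrt k]$, and $Q^+-Q^-=\sum_ig_i\mathbf 1_{(v_{i-1},v_i]}$.

On block $j$, we have $Q^-=c$ and $Q^+=c+1$ for some $c$. So $F_{\nu^-}\ge v_j$ and $F_{\nu^+}\le v_{j-1}$ on $(c,c+1)$.

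The distributions with quantile functions $Q^\pm(v)+\eta v$ are admissible, have the same summary, and are within Wasserstein distance $\eta$ of $\nu^\pm$. Apply Lemma 3 with $w=\frac{v_{j-1}+v_j}{2}$, $h=\frac{\sigma}{2n_u}$, $d=1$ and $B=2\sqrt k$, and let $\eta\to0$. ∎

### A.4 Moment Summaries

**Proof of Theorem 5.** Since $l>n_r/2$, the number of phantoms is nonnegative, and the rule is truthful [Mou80]. Sort the reports and set $x_{(0)}=-\infty$ and $x_{(n_r+1)}=+\infty$. The output $y$ is the projection of the mean $m$ onto $[x_{(n_r+1-l)},x_{(l)}]$.

Evaluating the definition of $\Gamma$ at $\min\{n_r,\lfloor n/2\rfloor\}$ shows that $\Gamma\ge1$. So it suffices to consider a location $z$ with $C(z)<C(y)$. By symmetry, assume $d=y-z>0$. If $e$ reports lie in $[y,\infty)$, then $C(y)-C(z)\le(n-2e)d$.

*Case $y>m$.* Here $y=x_{(n_r+1-l)}$, so $l^*\le l\le n_r$ and $e\ge l$. Since $C(z)\ge ed$,

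$$\frac{C(y)}{C(z)}\le\frac{n-e}{e}\le\frac{n-l}{l}\le\Gamma.$$

The last step holds because $l\ge l^*$.

*Case $y\le m$.* Here $e\ge n_r-l+1$ and $f(z)\ge m-z\ge d$. So $C(z)\ge(e+n_u)d$, and

$$\frac{C(y)}{C(z)}\le\frac{n+n_u-e}{e+n_u}\le\frac{(l-1)+2n_u}{n-(l-1)}\le\Gamma.$$

The last step holds because $l-1<l^*$ and $0\le l-1\le n_r$. ∎

**Proof of Theorem 6.** After a translation, $\phi$ is differentiable at $0$. Fix a small $\eta>0$. The measures $\nu_1=\delta_1$ and $\nu_2=(1-\eta)\delta_0+\eta\delta_{1/\eta}$ both have mean $1$.

**Step 1: matching the moments.** Let $\nu_i^\tau$ be the image of $\nu_i*\mathcal U_{[-\eta,\eta]}$ under $x\mapsto\tau x$. The two measures have equal means and are supported within $O(\tau)$ of $0$. Hence

$$r_\tau:=S(\nu_1^\tau)-S(\nu_2^\tau)=o(\tau)\qquad(\tau\to0).$$

Consider the span of the vectors $S(\pi)-S(\pi')$, over compactly supported admissible $\pi,\pi'$. It contains $r_\tau$. Fix a basis of the form $S(\pi_j)-S(\pi_j')$, and write $r_\tau=\sum_ja_j(S(\pi_j)-S(\pi'_j))$. Then $\sum_j|a_j|=o(\tau)$.

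Add $\sum_j(a_j^+\pi_j'+a_j^-\pi_j)$ to $\nu_1^\tau$, and add $\sum_j(a_j^+\pi_j+a_j^-\pi'_j)$ to $\nu_2^\tau$. Divide both by $1+\sum_j|a_j|$. The resulting admissible distributions $\mu_1,\mu_2$ have the same summary. The added mass lies in a fixed compact set, so $W(\mu_i,\nu_i^\tau)=o(\tau)$.

Fix $\tau$ small enough, and measure lengths in units of $\tau$ from now on. Then $W(\mu_i,\nu_i)\le2\eta$, and the mechanism applies the same truthful rule under $\mu_1$ and $\mu_2$.

**Step 2: the reports.** Fix $l\in\{0,\dots,n_r\}$. Let $y$ be the output when $l$ agents report $0$ and the others report $1$.

*Case $y\ge1-\sqrt\eta$.* We have $f_{\nu_2}(0)=1$ and $f_{\nu_2}(y)\ge1+(1-2\eta)y$. Under $\mu_2$, location $0$ costs at most $n-l+2\eta n_u$, while $y$ costs at least $l+2n_u-O(n\sqrt\eta)$.

*Case $y<1-\sqrt\eta$.* As in [PT13, AZ24], move the $l$ agents from $0$ to $y$, one at a time. The output stays at $y$, since otherwise the agent just moved would gain by reporting $0$. Under $\mu_1$, location $y$ now costs at least $(n-l)(1-y)-2\eta n_u$, while location $1$ costs at most $l(1-y)+2\eta n_u$. The ratio is at least

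$$\frac{n-l-2n_u\sqrt\eta}{l+2n_u\sqrt\eta}.$$

Letting $\eta\to0$ gives $\mathrm{SAR}(M)\ge\min\{\frac{n-l}l,\frac{l+2n_u}{n-l}\}$. Maximizing over $l$ completes the proof. ∎
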